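# ASYMPTOTICALLY ACCURATE PROXIMAL POINT ALGORITHM WITH A FIXED NUMBER OF CONJUGATE GRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact proximal point algorithm (PPA) for unconstrained minimization of a convex $C^2$ function. The proximal parameter $c$ is fixed, and every subproblem receives $m$ conjugate gradient or BFGS steps with exact line searches. We prove that if $cL<2m^2$, where $L$ bounds the Hessian on the solution set, then the relative error of the inner loop tends to zero along every bounded run. The Hessian may be singular, and the constant $2$ cannot be increased. If, in addition, a growth condition holds and the Hessian is Hölder continuous, then the error decays geometrically. Rockafellar's summable error criterion is then satisfied without ever being imposed.

For convex quadratic functions with a minimizer, and for all $c$ and $m$, the worst-case convergence factor is exactly the larger of two numbers: the factor of the exact PPA and that of restarted conjugate gradients. For $m=1$, which is the method of Iusem and Svaiter, we also prove that the step lengths converge.

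**Keywords.** Proximal point algorithm, inner and outer iterations, conjugate gradient method, Chebyshev polynomials, singular Hessian matrix.

## 1. Introduction.

Our subject is the problem

$$(\mathcal P)\qquad \text{minimize } f(x) \text{ over } x\in\mathbb R^n,$$

where $f$ is convex and twice continuously differentiable. The solution set $\bar X$ is assumed nonempty, and $f^*$ is the optimal value. Given $c>0$, the exact PPA moves from $x^k$ to the minimizer $p^k$ of

$$\tilde f_k(x)=f(x)+\frac1{2c}|x-x^k|^2 .$$

In practice, an inner loop returns an approximation $x^{k+1}$ to $p^k$, with relative error

$$e_k=\frac{|x^{k+1}-p^k|}{|x^{k+1}-x^k|}. \tag{1.1}$$

The classical rate theory of Rockafellar [17] and Luque [14] requires

$$\sum_k e_k<\infty , \tag{1.2}$$

and recovers the asymptotic rate of the exact PPA. Summable tolerances remain in use today [12].

Zhu [21] objected that (1.2) demands ever more accurate inner solutions. He replaced it by

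$$\frac{\tilde f_k(x^{k+1})-\tilde f_k(p^k)}{\tilde f_k(x^k)-\tilde f_k(p^k)}\le\eta \tag{1.3}$$

with a constant $\eta\in(0,1)$, which a fixed number $m$ of inner steps can guarantee. For $(\mathcal P)$ he analyzed $m$ steepest descent steps. He also proposed versions with conjugate gradient (CG) or BFGS steps, whose rate he left undetermined.

Any rate deduced from (1.3) alone is worse than that of the exact PPA. For $f(x)=\ell x^2/2$ on the line, (1.3) permits the factor $\pi+\sqrt\eta\,(1-\pi)$ in place of the exact factor $\pi=1/(1+c\ell)$.

We ask whether the CG and BFGS versions actually go on committing the error that (1.3) permits. There is a sharp threshold, and below it they do not. Our results are as follows.

* If $c\|\nabla^2f\|<2m^2$ on $\bar X$, then $e_k\to0$ along every bounded run. No growth condition is needed, and $2m^2$ is best possible (Theorem 7 and Corollary 8).
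* Let $f$ be quadratic, with smallest positive eigenvalue $\ell$. The worst-case factor is exactly $1/(1+\ell\min\{c,c_m\})$, where the critical parameter $c_m$ depends only on $m$ and the positive eigenvalues (Theorem 5). The inner and outer losses therefore do not compound.
* For bounded runs under Zhu's growth condition, the same number bounds the asymptotic factor for nonquadratic $f$. If also $c<c_m$ and the Hessian is Hölder continuous, then (1.2) holds (Theorem 9).

These conclusions do not come from the accuracy of a single inner loop. When $cL$ is close to $2m^2$, the Chebyshev bound for CG gives only $\eta\approx0.21$ for large $m$. The gain comes from the outer loop, which turns the gradient toward an eigenspace of the Hessian. There a single line search solves the subproblem.

The closest earlier results are of three kinds.

First, Solodov and Svaiter [18] allow a constant relative tolerance at the price of a correction step. Lin, Mairal and Harchaoui [13] use fixed inner budgets and retain the complexity of an accelerated outer loop up to logarithmic factors. Neither analysis shows that a fixed budget becomes exact.

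Second, truncated inner solves have been studied for implicit time stepping [3, 4] and for inverse iteration [10]. In [10] the outer factor is also a maximum of two numbers, but one of them is the prescribed decay rate of a tolerance. The constant $2m^2$ is Markov's, and it is also the stability bound of the Runge–Kutta–Chebyshev method [19].

Third, the formal case $c=\infty$ is restarted CG. Its dynamics were studied by Akaike [1] and Forsythe [9], and recently classified in [7]. To our knowledge, neither the threshold nor the exact factor for finite $c$ has appeared before.

Section 2 states the algorithm and compares it with a quadratic model. Section 3 determines the rate on quadratic functions. Section 4 proves asymptotic accuracy, and Section 5 treats the growth condition. Section 6 examines the case $m=1$, which is the method of Iusem and Svaiter [11].

## 2. The Inexact PPA and Its Quadratic Model.

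Put $\varepsilon=1/c$ and $g^k=\nabla f(x^k)$. The following is the CG or BFGS version of the scheme in [21, Section 4].

**Inexact PPA with $m$ Inner Steps.** Fix $c>0$, $m\ge1$ and $x^0$. At $x^k$, stop if $g^k=0$. Otherwise:

*Step 1.* Starting from $w^0=x^k$, generate $w^1,\dots,w^m$ by minimizing $\tilde f_k$ with exact line searches. Use the Fletcher–Reeves method, the Polak–Ribière method, or the BFGS method started from the identity matrix. If some $w^j$ equals $p^k$, repeat that point.

*Step 2.* Set $x^{k+1}=w^m$ if $f(w^m)\le f(w^1)$, and $x^{k+1}=w^1$ otherwise.

We consider runs that do not stop. The letter $C$ denotes positive constants independent of $k$.

By strong convexity, the level set $\{\tilde f_k\le f(x^k)\}$ lies in the ball of radius $2c|g^k|$ about $x^k$. This level set contains $p^k$ and every $w^j$.

If the run is bounded, the Hessian is uniformly bounded on these balls. The first line search then gives

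$$f(x^{k+1})\le \tilde f_k(w^1)\le f(x^k)-|g^k|^2/C. \tag{2.1}$$

Thus $g^k\to0$, and all cluster points lie in $\bar X$. Since $f(x^k)$ decreases, every run is bounded when $\bar X$ is bounded.

Now fix a symmetric positive semidefinite matrix $A$, and put

$$B=A+\varepsilon I,\qquad \pi(t)=\frac1{1+ct}.$$

Write $g_\lambda$ for the component of a vector $g$ in the eigenspace of $A$ for $\lambda$. For a set $\Lambda$ of eigenvalues, let $E(\Lambda)$ be the sum of the corresponding eigenspaces. Define

$$h(z)=\langle g,z\rangle+\tfrac12\langle z,Az\rangle,\qquad \tilde h(z)=h(z)+\tfrac\varepsilon2|z|^2 .$$

Let $s_j(g)$ minimize $\tilde h$ on $K_j=\operatorname{span}\{g,Ag,\dots,A^{j-1}g\}$. Put

$$s(g)=s_m(g),\qquad \Phi(g)=g+As(g).$$

Applied to $\tilde h$ from the origin, all three inner methods generate the points $s_j(g)$ [15, Chapters 5 and 6]. The step $s=s(g)\in K_m$ is characterized by

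$$r:=g+Bs\ \perp\ K_m. \tag{2.2}$$

The map $\Phi$ preserves each $E(\Lambda)$.

**Lemma 1 (the model step).** *Let $g\ne0$, $s=s(g)$ and $s_1=s_1(g)$.*

(i) *$|s|\ge|s_1|\ge|g|/\|B\|$ and $|\Phi(g)|\ge\varepsilon|s|$.*

(ii) *$h(s)\le h(s_1)-\frac\varepsilon2|s-s_1|^2$.*

(iii) *If $g\in E(\Lambda)$ and $\ell=\min\Lambda$, then $|\Phi(g)_\ell|\ge\pi(\ell)|g_\ell|$.*

(iv) *$|s+B^{-1}g|\le c^2|(A-\lambda I)g|$ for every $\lambda\ge0$.*

*Proof.* By (2.2), $-\langle g,s\rangle=-2\tilde h(s)$, and the same identity holds for $s_1$. Hence

$$|g||s_1|=-2\tilde h(s_1)\le-2\tilde h(s)\le|g||s|.$$

Also $|s_1|=|g|^3/\langle g,Bg\rangle$ and $\langle\Phi(g),s\rangle=-\varepsilon|s|^2$. This proves (i).

Part (ii) follows from $|s|\ge|s_1|$ and the identity $\tilde h(s_1)-\tilde h(s)=\frac12\langle s-s_1,B(s-s_1)\rangle$.

For (iii), recall that $r=q(A)g$ with $q(t)=\prod_i(\theta_i-t)/(\theta_i+\varepsilon)$. Here the $\theta_i$ are the eigenvalues of the compression of $A$ to $K_m$. They are at least $\ell$, so $q(\ell)\ge0$. The claim follows from

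$$\Phi(g)_\ell=\Big(\pi(\ell)+\frac{\ell\,q(\ell)}{\ell+\varepsilon}\Big)g_\ell .$$

Finally, $s$ is the point of $K_m$ nearest to $-B^{-1}g$ in the $B$-norm. Comparison with $-g/(\lambda+\varepsilon)$ gives (iv). $\square$

By (ii), Step 2 always selects $w^m$ when $f$ is quadratic with Hessian $A$. In that case $g^{k+1}=\Phi(g^k)$.

The next lemma transfers the model to general $f$. Comparisons of this kind go back to Cohen [6]. We need one that holds uniformly near the vectors for which CG terminates early.

**Lemma 2 (comparison with the model).** *There are $C,\delta_0>0$ and $\gamma\in(0,1]$, depending only on $A$, $c$, $m$ and the inner method, such that the following hold for $\delta\le\delta_0$.*

(i) *If $|g'-g|\le\delta|g|$, then $|\Phi(g')-\Phi(g)|\le C\delta^\gamma|g|$.*

(ii) *If $\|\nabla^2f-A\|\le\delta$ on the ball of radius $2c|g^k|$ about $x^k$, then*

$$|x^{k+1}-x^k-s(g^k)|+|g^{k+1}-\Phi(g^k)|+|p^k-x^k+B^{-1}g^k|\le C\delta^\gamma|g^k| .$$

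*Proof.* Write $g=g^k$, $z^j=w^j-x^k$ and $r^j=\nabla\tilde f_k(w^j)$, and let $d^j$ be the search direction. Let $B_j$ be the average of $\nabla^2\tilde f_k$ over $[w^j,w^{j+1}]$, so that $\|B_j-B\|\le\delta$. Starting from $z^0=0$ and $r^0=g$, we have

$$z^{j+1}=z^j-\frac{\langle r^j,d^j\rangle}{\langle d^j,B_jd^j\rangle}\,d^j,\qquad r^{j+1}=r^j+B_j(z^{j+1}-z^j). \tag{2.3}$$

Regard (2.3), together with the formula for $d^j$, as a recursion for arbitrary symmetric matrices $B_j$ with $\|B_j-B\|\le\varepsilon/2$. The recursion is frozen once $r^j=0$.

It is well defined, because $\langle r^j,d^j\rangle<0$ whenever $r^j\neq0$. For CG this follows from $r^j\perp d^{j-1}$. For BFGS it follows because the updates stay positive definite.

The output $z^m=Z(g,B_0,\dots,B_{m-1})$ is semialgebraic and positively homogeneous in $g$, and $Z(g,B,\dots,B)=s(g)$. Moreover,

$$|z^{j+1}-z^j|\le2c|r^j|,\qquad |r^{j+1}|\le C|r^j|. \tag{2.4}$$

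We claim that $Z$ is continuous at $(g,B,\dots,B)$ for $g\ne0$. Let $J$ be the first index at which the unperturbed residual vanishes, or $J=m$ if there is no earlier one. No denominator vanishes in computing $z^J$ and $r^J$, so these depend continuously on the data. If $J<m$, then (2.4) gives $|z^m-z^J|\le C|r^J|$, which tends to zero with the perturbation. This proves the claim.

By compactness of the unit sphere, the function

$$\Omega(\delta)=\sup\big\{|Z(g',B_0,\dots,B_{m-1})-s(g)| : |g|=1,\ |g'-g|\le\delta,\ \|B_j-B\|\le\delta\big\}$$

tends to zero with $\delta$. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to zero at $0$ is $O(\delta^\gamma)$ for some $\gamma>0$ [2, Section 2.6]. This proves (i), and shows that $|z^m-s(g)|\le C\delta^\gamma|g|$. Directly from (2.3), $|z^1-s_1(g)|\le C\delta|g|$.

Suppose Step 2 selects $w^1$ because $f(w^m)>f(w^1)$. Taylor's formula gives $h(s)\ge h(s_1)-C\delta^\gamma|g|^2$. Lemma 1(ii) then gives $|s-s_1|\le C\delta^{\gamma/2}|g|$. After halving $\gamma$, the first term in (ii) is therefore bounded as stated, whichever point is selected.

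The other two bounds follow from

$$g^{k+1}=g+A(x^{k+1}-x^k)+O(\delta|g|),\qquad 0=g+B(p^k-x^k)+O(\delta|g|).\qquad\square$$

## 3. Rate of Convergence for Quadratic Functions.

The polynomial applied by the inner loop changes from one outer step to the next. We nevertheless obtain a fixed quadratic Lyapunov function by comparing each step with one fixed polynomial. The comparison point acts like Zhu's bench mark point, except that it is never computed. The scalar inequality used below is a sector bound, of the kind familiar from absolute stability theory.

**Lemma 3 (comparison with a fixed polynomial).** *Let $\Lambda$ be a set of eigenvalues of $A$, and let $\Lambda'\subset\Lambda\setminus\{0\}$. Let $R(t)=1-tS(t)$ with $\deg S\le m-1$, and let $\rho>0$. Suppose that*

$$|R|\le\rho\ \text{ and }\ \pi\le\rho\ \text{ on }\Lambda',\qquad S(\lambda)=\frac1{\lambda+\varepsilon}\ \text{ for }\lambda\in\Lambda\setminus\Lambda'.$$

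*Then the quadratic form*

$$V(g)=\sum_{\lambda\in\Lambda'}\frac{\lambda+\varepsilon}{\lambda^2}\big(\rho^2-\pi(\lambda)R(\lambda)\big)|g_\lambda|^2 \tag{3.1}$$

*satisfies $V(\Phi(g))\le\rho^2V(g)$ for all $g\in E(\Lambda)$.*

*Proof.* The point $y=-S(A)g$ lies in $K_m$. By (2.2),

$$\sum_{\lambda\in\Lambda}\langle r_\lambda,s_\lambda-y_\lambda\rangle=0 .$$

For $\lambda\notin\Lambda'$ we have $s_\lambda-y_\lambda=r_\lambda/(\lambda+\varepsilon)$, so the corresponding term is nonnegative.

For $\lambda\in\Lambda'$, write $u=g_\lambda$ and $v=\Phi(g)_\lambda$, and abbreviate $\pi(\lambda)$ and $R(\lambda)$ to $\pi$ and $R$. Since $s_\lambda=(v-u)/\lambda$,

$$r_\lambda=\frac{\lambda+\varepsilon}{\lambda}(v-\pi u),\qquad s_\lambda-y_\lambda=\frac{v-Ru}{\lambda}.$$

Expanding both sides verifies the identity

$$\begin{aligned}2\rho^2\langle v-\pi u,\,v-Ru\rangle={}&(\rho^2-\pi R)\big(|v|^2-\rho^2|u|^2\big)\\&+\tfrac12(\rho+\pi)(\rho+R)|v-\rho u|^2+\tfrac12(\rho-\pi)(\rho-R)|v+\rho u|^2 .\end{aligned}$$

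The last two terms are nonnegative. Multiply by $(\lambda+\varepsilon)/\lambda^2$ and sum over $\Lambda'$. $\square$

For a finite set $\Lambda\subset[0,\infty)$ with least element $\ell$, define the *critical parameter*

$$c_m(\Lambda)=\sup\{U(0):\ \deg U\le m-1,\ \ 0\le(t-\ell)U(t)\le2\ \text{ for } t\in\Lambda\}. \tag{3.2}$$

Its value may be $+\infty$. We call the polynomials $U$ in (3.2) admissible. For example, $c_1(\Lambda)=2/(\max\Lambda-\ell)$.

When $\ell>0$, we also use the classical worst-case factor of CG restarted every $m$ steps:

$$\rho_m(\Lambda)=\min\{\max_\Lambda|R|:\ \deg R\le m,\ R(0)=1\}. \tag{3.3}$$

**Lemma 4 (the critical parameter).**

(i) *If $|\Lambda|\ge2$, then $c_m(\Lambda\setminus\{\ell\})\ge c_m(\Lambda)$.*

(ii) *If $\Lambda\subset[0,L]$ with $L>0$, then $c_m(\Lambda)\ge2m^2/L$.*

(iii) *If $c<c_m(\Lambda)$, there is $R(t)=1-tS(t)$ with $\deg S\le m-1$ such that $S(\ell)=1/(\ell+\varepsilon)$ and $|R|<\pi(\ell)$ on $\Lambda\setminus\{\ell\}$.*

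(iv) *If $\ell>0$, then $\rho_m=1/(1+\ell c_m)$. If also $|\Lambda|>m$, the minimizer $R_*$ in (3.3) satisfies $R_*(t_i)=(-1)^i\rho_m$ at some points $\ell=t_0<\dots<t_m$ of $\Lambda$.*

*Proof.* A polynomial admissible for $\Lambda$ is nonnegative on $\Lambda\setminus\{\ell\}$, so it is admissible for that set as well. This gives (i).

For (ii), take $U(t)=(1-T_m(1-2t/L))/t$, where $T_m$ is the Chebyshev polynomial. It is admissible, and $U(0)=2m^2/L$.

For (iii), choose an admissible polynomial whose value at $0$ exceeds $c$. A convex combination of it with a small positive constant gives a polynomial $U$ with $U(0)=c$ and $0<(t-\ell)U(t)<2$ on $\Lambda\setminus\{\ell\}$. Set

$$R(t)=\pi(\ell)\big(1-(t-\ell)U(t)\big).$$

Then $R(0)=1$, and the required bound holds. If $\ell>0$, the value of $S(\ell)$ follows from $R(\ell)=\pi(\ell)$. If $\ell=0$, then $S=U$ and $S(0)=c$.

In (iv), if $|\Lambda|\le m$, interpolation gives $\rho_m=0$ and $c_m=\infty$. Otherwise, the alternation theorem [5, Chapter 3] provides $m+1$ points of $\Lambda$ at which $R_*$ equals $\pm\rho_m\neq0$ with alternating signs. All $m$ zeros of $R_*$ then lie in $(t_0,t_m)$. Hence $R_*$ is positive and strictly decreasing on $[0,t_0]$, which forces $t_0=\ell$ and $R_*(\ell)=\rho_m$.

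The polynomial $U=(1-R_*/\rho_m)/(t-\ell)$ is admissible, and $1+\ell U(0)=1/\rho_m$. Conversely, an admissible $U$ with $U(0)\ge0$ supplies the competitor $(1-(t-\ell)U)/(1+\ell U(0))$ in (3.3). $\square$

**Theorem 5 (exact rate on quadratic functions).** *Let $f$ be a convex quadratic function with a minimizer and with Hessian $A\ne0$. Let $\Lambda$ be the set of positive eigenvalues of $A$, and let $\ell=\min\Lambda$. Put*

$$\rho=\max\{\pi(\ell),\rho_m(\Lambda)\}=\frac1{1+\ell\min\{c,c_m(\Lambda)\}},\qquad \Psi(x)=f(x)-f^*+\frac1{2c}\operatorname{dist}^2(x,\bar X). \tag{3.4}$$

(i) *If $c\ne c_m$, every run satisfies*

$$\Psi(x^k)\le\frac{\pi(\ell)+\rho_m}{|\pi(\ell)-\rho_m|}\,\rho^{2k}\,\Psi(x^0)\qquad\text{for all }k. \tag{3.5}$$

*If $c=c_m$, then $\Psi(x^k)=O(\hat\rho^{\,2k})$ for every $\hat\rho>\rho$.*

(ii) *Some run satisfies $\Psi(x^k)=\rho^{2k}\Psi(x^0)>0$ for all $k$. If $c>c_m$, this run can be chosen so that $e_k$ is a positive constant.*

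*Proof.* The gradients of $f$ fill $E(\Lambda)$, and for $g=\nabla f(x)$,

$$2\Psi(x)=\sum_{\lambda\in\Lambda}\frac{\lambda+\varepsilon}{\lambda^2}|g_\lambda|^2 .$$

Apply Lemma 3 with $\Lambda'=\Lambda$ and with a minimizer $R_*$ of (3.3). The factors $\rho^2-\pi(\lambda)R_*(\lambda)$ in (3.1) lie between $\rho^2-\pi(\ell)\rho_m$ and $\rho^2+\pi(\ell)\rho_m$. The ratio of these two bounds is the constant in (3.5). If $c=c_m$, use $\hat\rho$ in place of $\rho$. This proves (i).

If $c\le c_m$, take $g^0$ to be an eigenvector for $\ell$. Every step is then an exact proximal step, and (ii) follows.

Now let $c>c_m$, so that $\rho_m>\pi(\ell)$. Write $R_*(t)=1-tS_*(t)$ and put

$$q(t)=1-(t+\varepsilon)S_*(t)=\frac{t+\varepsilon}{t}\big(R_*(t)-\pi(t)\big).$$

At the points $t_i$ of Lemma 4(iv), $q(t_i)$ has the sign $(-1)^i$. Consider any $g\in E(\{t_0,\dots,t_m\})$ with

$$|g_{t_i}|^2=\frac{a}{|q(t_i)|\prod_{j\ne i}|t_i-t_j|},\qquad a>0. \tag{3.6}$$

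For every polynomial $P$ of degree less than $m$,

$$\langle q(A)g,P(A)g\rangle=(-1)^ma\sum_i\frac{P(t_i)}{\prod_{j\ne i}(t_i-t_j)}=0,$$

because the sum is a divided difference of order $m$. By (2.2), $s(g)=-S_*(A)g$. Hence $\Phi(g)=R_*(A)g$, which satisfies (3.6) with $a\rho_m^2$ in place of $a$.

A run that starts with such a gradient therefore has factor exactly $\rho_m$. Its relative error is $|B^{-1}q(A)g|/|S_*(A)g|$, which is positive and independent of $a$. $\square$

For quadratic functions, Theorem 5 settles the choice of $c$ raised in [21], as far as the worst-case factor is concerned. For a given $m$, every $c\ge c_m$ is optimal. For a given $c$, inner steps beyond $m=\lceil\sqrt{c\|A\|/2}\,\rceil$ bring no improvement, whatever the value of $\ell$.

## 4. Asymptotic Accuracy of the Inner Loop.

We first record a cone estimate. Let $\Lambda$ be a set of at least two eigenvalues of $A$, with least element $\ell$, and suppose $c<c_m(\Lambda)$. Put $\Lambda'=\Lambda\setminus\{\ell\}$ and take $R$ from Lemma 4(iii). Choose $\bar\rho<\pi(\ell)$ strictly larger than both $|R|$ and $\pi$ on $\Lambda'$.

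With $\rho=\bar\rho$ in (3.1), the function $b=V^{1/2}$ is a norm of $g-g_\ell$. Lemmas 3 and 1(iii) give

$$b(\Phi(g))\le\bar\rho\,b(g),\qquad|\Phi(g)_\ell|\ge\pi(\ell)|g_\ell|\qquad(g\in E(\Lambda)).$$

Define

$$\tau(g)=\frac{|g_\ell|}{|g_\ell|+b(g)},\qquad \kappa=1-\frac{\bar\rho}{\pi(\ell)},\qquad \psi(t)=t+\kappa t(1-t).$$

The function $\psi$ is increasing on $[0,1]$. Writing $\tau=\tau(g)$, we obtain

$$\tau(\Phi(g))\ge\frac{\pi(\ell)\tau}{\pi(\ell)\tau+\bar\rho(1-\tau)}\ge\psi(\tau).$$

Now $\tau$ is homogeneous of degree zero and Lipschitz on the unit sphere, and $|\Phi(g)|\ge|g|/C$ by Lemma 1(i). Hence there is a constant $C_0$ with the following property. For nonzero $g,g^+\in E(\Lambda)$ with $|g^+-\Phi(g)|\le\omega|g|$,

$$\tau(g^+)\ge\psi(\tau(g))-C_0\omega,\qquad b(g^+)\le\bar\rho\,b(g)+C_0\omega\big(|g_\ell|+b(g)\big). \tag{4.1}$$

The next lemma is a nonlinear analogue of Poincaré's theorem on linear recurrences. We say that a sequence decays *geometrically* if it is $O(\theta^k)$ for some $\theta<1$.

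**Lemma 6 (alignment with an eigenspace).** *Let $\Lambda$ be a set of eigenvalues of $A$ with $c<c_m(\Lambda)$. Let the nonzero vectors $u^k\in E(\Lambda)$ satisfy*

$$|u^{k+1}-\Phi(u^k)|\le\omega_k|u^k|,\qquad\omega_k\to0 .$$

*Then $|(A-\lambda I)u^k|/|u^k|\to0$ for some $\lambda\in\Lambda$. If $\omega_k$ decays geometrically, so does this ratio.*

*Proof.* We use induction on $|\Lambda|$. The case $|\Lambda|=1$ is trivial. Otherwise put $\tau_k=\tau(u^k)$.

Suppose first that $\limsup\tau_k>0$. Take any $\sigma\in(0,\frac12)$ smaller than this upper limit, and consider indices so large that $C_0\omega_k\le\kappa\sigma/4$. By (4.1), $\tau_k$ increases by at least $\kappa\sigma/4$ per step while it lies in $[\sigma,1-\sigma]$. Once $\tau_k\ge1-\sigma$, the monotonicity of $\psi$ keeps it there. Since $\sigma$ can be arbitrarily small, $\tau_k\to1$.

For large $k$, (4.1) now gives

$$1-\tau_{k+1}\le(1-\kappa/2)(1-\tau_k)+C_0\omega_k .$$

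Since $|(A-\ell I)u^k|\le C(1-\tau_k)|u^k|$, both conclusions hold with $\lambda=\ell$.

Suppose next that $\tau_k\to0$. By (4.1), $\tau_k\le\tau_{k+1}+C_0\omega_k$, and so $\tau_k\le C_0\sum_{i\ge k}\omega_i$. Thus $\tau_k$ decays geometrically if $\omega_k$ does.

Put $\hat u^k=u^k-u^k_\ell\in E(\Lambda')$. These vectors are nonzero for large $k$. Since $\Phi(\hat u^k)\in E(\Lambda')$, Lemma 2(i) gives

$$|\hat u^{k+1}-\Phi(\hat u^k)|\le|u^{k+1}-\Phi(\hat u^k)|\le C(\omega_k+\tau_k^\gamma)|\hat u^k| .$$

By Lemma 4(i), the induction hypothesis applies to $\hat u^k$. Its conclusions pass to $u^k$, because $|u^k-\hat u^k|\le C\tau_k|u^k|$. $\square$

**Theorem 7 (asymptotic accuracy).** *Let $f$ be convex and $C^2$, and let $\{x^k\}$ be a bounded run. Suppose that $c<c_m(\operatorname{spec}\nabla^2f(\bar x))$ at every cluster point $\bar x$. This holds in particular if*

$$c\,\|\nabla^2f(\bar x)\|<2m^2\qquad\text{for all }\bar x\in\bar X .$$

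*Then $e_k\to0$, and the left-hand side of (1.3) tends to zero. Moreover, there is $\lambda\ge0$ such that*

$$g^{k+1}=\frac{g^k}{1+c\lambda}+o(|g^k|). \tag{4.2}$$

*Proof.* The sufficient condition comes from Lemma 4(ii).

Let $A$ be the Hessian at a cluster point. Let $\delta_k$ be the maximum of $\|\nabla^2f-A\|$ on the ball in Lemma 2(ii). Whenever $\delta_k$ is small, Lemma 2(ii) and Lemma 1(i), (iv) give, for every $\lambda\ge0$,

$$e_k+\frac{|g^{k+1}-\pi(\lambda)g^k|}{|g^k|}\le C\Big(\delta_k^\gamma+\frac{|(A-\lambda I)g^k|}{|g^k|}\Big). \tag{4.3}$$

Here we have also used $g-AB^{-1}g=\pi(A)g$.

The left-hand side of (1.3) is at most $Ce_k^2$. Indeed, its numerator is at most $C|x^{k+1}-p^k|^2$, its denominator is at least $|g^k|^2/C$ by (2.1), and $|x^{k+1}-x^k|\le2c|g^k|$. It therefore suffices to prove $e_k\to0$ and (4.2).

*Case 1: $|\nabla^2f(x^k)g^k|/|g^k|\to0$.* Every subsequence has a further subsequence converging to a cluster point. Along the latter, the right-hand side of (4.3) tends to zero with $\lambda=0$. This proves the theorem in Case 1.

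*Case 2: the ratio does not tend to zero.* There is then an infinite index set $\mathcal K$ along which $x^k\to\bar x$ and $|Ag^k|/|g^k|$ is bounded away from zero, where $A=\nabla^2f(\bar x)$. We claim that the whole run converges to $\bar x$.

If $A$ is nonsingular, then $\bar X=\{\bar x\}$ and the claim is clear. Otherwise, use (4.1) with $\Lambda=\operatorname{spec}A$ and $\ell=0$, so that $\bar\rho<1$. Write $\tau_k=\tau(g^k)$ and $b_k=b(g^k)$. For some $\sigma\in(0,\frac12)$ we have $\tau_k<1-\sigma$ for all $k\in\mathcal K$.

Choose $\omega>0$ so small that

$$C_0\omega\le\kappa\sigma/2,\qquad \theta:=\bar\rho+C_0\omega/\sigma<1 .$$

Since $g^k\to0$, Lemma 2 provides a ball $N$ about $\bar x$, of some radius $\Delta$, and an index $k_0$ with the following property: $|g^{j+1}-\Phi(g^j)|\le\omega|g^j|$ whenever $j\ge k_0$ and $x^j\in N$. For such $j$, (4.1) gives

$$\tau_j\ge1-\sigma\ \Longrightarrow\ \tau_{j+1}\ge1-\sigma, \tag{4.4}$$

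$$\tau_j<1-\sigma\ \Longrightarrow\ b_{j+1}\le\theta b_j\ \text{ and }\ |g^j|\le Cb_j . \tag{4.5}$$

Take $k\in\mathcal K$ with $k\ge k_0$ and $|x^k-\bar x|<\Delta/2$. Let $i\ge k_0$ be the least index such that $x^i,\dots,x^k\in N$. By (4.4), $\tau_j<1-\sigma$ for $i\le j\le k$. Hence (4.5) yields

$$\sum_{j=i}^k|g^j|\le C_1|g^i|, \tag{4.6}$$

with $C_1$ independent of $i$, $k$ and $k_0$.

We may suppose that $k_0$ was chosen so large that $2c(C_1+1)|g^j|<\Delta/4$ for all $j\ge k_0$. If $i>k_0$, then (4.6) and the bound $|x^{j+1}-x^j|\le2c|g^j|$ give $|x^k-x^{i-1}|<\Delta/2$. This places $x^{i-1}$ in $N$, contrary to the choice of $i$.

So $i=k_0$ for all large $k\in\mathcal K$. By (4.6), $\sum_j|g^j|<\infty$, and the claim follows.

Consequently $\delta_k\to0$. By Lemma 2(ii), Lemma 6 applies to $u^k=g^k$. Inequality (4.3) completes the proof. $\square$

**Corollary 8 (sharpness of the threshold).** *If $cL>2m^2$, there are a strongly convex quadratic function on $\mathbb R^{m+1}$ with $\|\nabla^2f\|=L$ and a run for which $e_k$ is a positive constant.*

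*Proof.* For $0<\ell<L$, let $\Lambda$ consist of the $m+1$ extremal points of the Chebyshev polynomial of degree $m$ for the interval $[\ell,L]$. By alternation and Lemma 4(iv),

$$c_m(\Lambda)=\frac1\ell\Big(T_m\Big(\frac{L+\ell}{L-\ell}\Big)-1\Big).$$

This tends to $2m^2/L$ as $\ell\downarrow0$. Choose $\ell$ with $c_m(\Lambda)<c$ and apply Theorem 5(ii). $\square$

## 5. Rate of Convergence under the Growth Condition.

For differentiable $f$, the growth condition of [21] provides $\alpha,\delta>0$ such that

$$\operatorname{dist}(x,\bar X)\le\alpha|\nabla f(x)|\qquad\text{whenever }|\nabla f(x)|\le\delta. \tag{5.1}$$

**Theorem 9 (rate and summable errors).** *Let $f$ be convex and $C^2$, and suppose that (5.1) holds. Then every bounded run converges to some $\bar x\in\bar X$. Let $\Lambda$ be the set of positive eigenvalues of $A=\nabla^2f(\bar x)$, and define $\rho$ by (3.4).*

(i) *$\limsup_k\,(f(x^k)-f^*)^{1/k}\le\rho^2$.*

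(ii) *If $c<c_m(\Lambda)$, then $e_k\to0$. If in addition $\nabla^2f$ is Hölder continuous near $\bar x$, then $e_k$ decays geometrically, and Rockafellar's criterion (1.2) holds.*

*Proof.* For large $k$, convexity and (5.1) give $f(x^k)-f^*\le\alpha|g^k|^2$. Together with (2.1), this shows that $f(x^k)-f^*$ and $|g^k|$ decay geometrically. Hence $x^k$ converges geometrically to some $\bar x\in\bar X$.

Let $\delta_k$ be the maximum of $\|\nabla^2f-A\|$ on the ball of radius $\max\{2c,\alpha\}|g^k|$ about $x^k$. Then $\delta_k\to0$, geometrically so in the Hölder case. For large $k$, this ball contains the projection $y^k$ of $x^k$ on $\bar X$. Therefore

$$|g^k-A(x^k-y^k)|\le\alpha\delta_k|g^k| .$$

In particular $A\ne0$, and the projection $u^k$ of $g^k$ on $E(\Lambda)$ satisfies $|g^k-u^k|\le\alpha\delta_k|g^k|$. Both parts of Lemma 2 now give

$$|u^{k+1}-\Phi(u^k)|\le C\delta_k^\gamma|u^k|\qquad\text{for large }k. \tag{5.2}$$

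Fix $\hat\rho>\rho$. Apply Lemma 3 with $\Lambda'=\Lambda$, $R=R_*$ and $\hat\rho$ in place of $\rho$. The resulting $V^{1/2}$ is a norm on $E(\Lambda)$, and (5.2) yields

$$V^{1/2}(u^{k+1})\le(\hat\rho+o(1))V^{1/2}(u^k).$$

Since $f(x^k)-f^*\le C|u^k|^2$ and $\hat\rho>\rho$ is arbitrary, (i) follows. Part (ii) follows from (5.2), Lemma 6 and (4.3). $\square$

The rate analysis in [21, Section 4] assumes both (5.1) and boundedness of $\bar X$. These two assumptions together exclude singular Hessians on $\bar X$, as the following special case of an argument in [16] shows.

At any $\bar x\in\bar X$ we have $\bar X-\bar x\subset\ker\nabla^2f(\bar x)$. By (5.1), every vector in this kernel is tangent to $\bar X$. So every point of $\bar X$ is a relative interior point, and $\bar X$ is an affine set parallel to the kernel. If it is bounded, the kernel is zero.

This is why Theorem 7 assumes no growth condition, and why Theorem 9 asks only that the run be bounded.

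## 6. Convergence of the Step Lengths in Iusem–Svaiter's Method.

For $m=1$ the algorithm reads $x^{k+1}=x^k-\alpha_kg^k$, where $\alpha_k$ comes from a regularized line search. Iusem and Svaiter [11] proved that the whole sequence converges to a minimizer whenever $f$ is convex, continuously differentiable and has one.

Without regularization, the step lengths on a quadratic function approach a two-cycle that depends on the starting point [1]. We show that any finite $c$ removes this alternation. The proof adapts Akaike's use of the variance of a spectral measure. Dai and Yang [8] obtained the limit $2/(L+\ell)$ on quadratic functions for a different step rule.

**Proposition 10 (limit of the step lengths).** *Let $m=1$, let $f$ be convex and $C^2$ with a minimizer, and let $A$ be the Hessian at the limit of the run.*

(i) *The step lengths $\alpha_k$ converge. The limit is either $1/(\lambda+\varepsilon)$ for an eigenvalue $\lambda$ of $A$, or $2/(\lambda+\lambda')$ for two eigenvalues with $\lambda'-\lambda>2\varepsilon$.*

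(ii) *If $f$ is quadratic, with extreme positive eigenvalues $\ell<L$, then for almost every $x^0$,*

$$\alpha_k\to\min\Big\{\frac c{1+c\ell},\frac2{L+\ell}\Big\},\qquad \frac{|g^{k+1}|}{|g^k|}\to\max\Big\{\frac1{1+c\ell},\frac{L-\ell}{L+\ell}\Big\}.$$

*Proof.* Associate with $g\neq0$ the probability vector $\nu(t)=|g_t|^2/|g|^2$ on the spectrum of $A$. Let $\mu$ be its mean and $v$ its variance. Put $\beta=\mu+\varepsilon$ and $M=v+\varepsilon^2$. Then $s(g)=-g/\beta$, and $\Phi$ induces the continuous map

$$(T\nu)(t)=(t-\beta)^2\nu(t)/M .$$

Let primes denote the quantities belonging to $T\nu$, and put $d=\mu'-\mu$. The function $Y(t)=(t-\beta)(t-\beta')$ satisfies

$$\mathbb E_\nu Y=M+\varepsilon d,\qquad \mathbb E_\nu Y^2=MM'.$$

Therefore $H(\nu)=v-2\varepsilon\mu$ satisfies

$$H(T\nu)-H(\nu)=M'-M-2\varepsilon d=\frac{\mathbb E_\nu(Y-M)^2}{M}\ge0 .$$

Equality forces $Y=M$ on the support of $\nu$. Then $d=0$, so $(t-\beta)^2=M$ on the support, and $T\nu=\nu$.

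At a fixed point of $T$, the quantity $|t-\beta|$ is constant on the support. There are two possibilities.

* The support is one eigenvalue $\lambda$, and $\beta=\lambda+\varepsilon$.
* The support consists of two eigenvalues $\lambda<\lambda'$, and $\beta=(\lambda+\lambda')/2$. The mean $\beta-\varepsilon$ then determines $\nu$ and must exceed $\lambda$, so that $\lambda'-\lambda>2\varepsilon$.

In particular, $T$ has finitely many fixed points.

Along the run, Lemma 2 gives $\nu_{k+1}=T\nu_k+o(1)$ and $\alpha_k=1/\beta_k+o(1)$. Suppose that $H(\nu_k)$ does not converge. Choose a number $h_0$ strictly between its lower and upper limits that is not the value of $H$ at a fixed point.

On the compact set $\{H\ge h_0\}$ we have $H\circ T>h_0$, hence $H\circ T\ge h_0+\xi$ for some $\xi>0$. So for large $k$ the sequence cannot leave this set, which contradicts the choice of $h_0$.

Thus $H(\nu_k)$ converges, and $H(T\nu_k)-H(\nu_k)\to0$. Every cluster point of $\nu_k$ is therefore a fixed point, and $\nu_{k+1}-\nu_k\to0$. Since the fixed points are finite in number, $\nu_k$ converges. This proves (i).

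For (ii), the $\ell$-component of $g^k$ is never annihilated, because $\beta_k\ge\ell+\varepsilon$. The $L$-component is annihilated only if some $\beta_k$ equals $L$. Each $\beta_k$ is a rational function of $g^0$ on the range of $A$, and it equals $L+\varepsilon$ at an eigenvector for $L$. Hence, for almost every $x^0$, both components are nonzero for all $k$.

Let $\beta=\lim\beta_k$. Every $\lambda$ in the support of the limit then satisfies

$$|\beta-\lambda|\ge\max\{|\beta-\ell|,|\beta-L|\}.$$

Otherwise $\nu_k(\ell)/\nu_k(\lambda)$ or $\nu_k(L)/\nu_k(\lambda)$ would tend to infinity.

A one-point support must therefore be $\{\ell\}$, with $L-\ell\le2\varepsilon$. A two-point support must be $\{\ell,L\}$, with $L-\ell>2\varepsilon$. In both cases $\beta=\max\{\ell+\varepsilon,(L+\ell)/2\}$ and $|g^{k+1}|/|g^k|\to1-\ell/\beta$. $\square$

For $m=1$, then, the worst-case factor of Theorem 5 is also the typical one. We have not determined the typical factor when $m\ge2$ and $c>c_m$, or the behavior of $e_k$ at $c=c_m$. The orthogonality (2.2) is essential to our proofs, so they do not cover an inner loop of $m\ge2$ steepest descent steps. For $c=\infty$ and $m=1$, the factor $(L-\ell)/(L+\ell)$ holds globally on smooth strongly convex functions [20]. Our results for nonquadratic functions are asymptotic only.
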